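\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[scale=.75]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{problem}[theorem]{Problem}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand\RR{\mathbb R}
\newcommand\CC{\mathbb C}
\newcommand\KK{\mathbb K}
\newcommand\cH{\mathcal H}
\newcommand\cL{\mathcal L}
\newcommand\cS{\mathcal S}
\newcommand\be{\mathbf e}
\newcommand\rem{\operatorname{rem}}

\title{A Luk\'acs theorem on the triangle and on the square}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that every polynomial which is positive on a triangle, with barycentric coordinates $\mu_1,\mu_2,\mu_3$, equals $\mu_2\mu_3q_1^2+\mu_3\mu_1q_2^2+\mu_1\mu_2q_3^2+q_4^2$ for four real polynomials $q_j$. The analogous formula holds on the square. So one square per weight is enough, as in the Luk\'acs theorem on a segment, although in each degree the system to be solved has no more unknowns than equations. The proof starts from a solution whose denominator depends on one variable. We show that the roots of this denominator can be varied freely, and we send them to infinity by iterating a transformation close to the identity. For polynomials which are only non-negative, two squares per weight are enough, and a $2$-adic argument shows that one is not.
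\end{abstract}

\section{Introduction}

The question studied here comes from the work of Despr\'es and Herda \cite{DH}, who compute sum of squares (SOS) decompositions from interpolation data in order to control the sign of polynomials on the cells of a mesh. Their model case is the segment. There the Markov--Luk\'acs theorem \cite{Szego} says that $p\geq0$ on $[0,1]$ if and only if $p=a^2+x(1-x)b^2$, with one square for each weight. On a two-dimensional cell $\KK$ one looks for a decomposition
\begin{equation}\label{e:sos}
p=\sum_{j=1}^{4}g_j\sum_{i=1}^{i_*}q_{ij}^2,\qquad q_{ij}\in\RR[x,y].
\end{equation}
We consider the two standard cells. The \emph{triangle} is $\KK=\{\mu_1,\mu_2,\mu_3\geq0\}$, where $\mu_1=1-x-y$, $\mu_2=x$, $\mu_3=y$, with the weights of \cite{DH}:
\[
g_1=\mu_2\mu_3,\qquad g_2=\mu_3\mu_1,\qquad g_3=\mu_1\mu_2,\qquad g_4=1 .
\]
The \emph{square} is $\KK=[0,1]^2$, with $g_1=x(1-x)$, $g_2=y(1-y)$, $g_3=g_1g_2$ and $g_4=1$.

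In \cite{DH} the weights of the triangle are presented as an arbitrary choice, and $i_*$ is taken equal to the number $r_*=\binom{n+2}{2}$ of data in degree $n$. The authors note that this number of squares is not optimal on a segment, and the case $i_*\neq r_*$ is the first open direction they list. They also observe that one quadruple $(q_1,\dots,q_4)$ with $\deg(g_jq_j^2)\leq n$ has exactly $r_*$ coefficients ($n$ even). So for $i_*=1$ the unknowns are as many as the equations, just as in the Luk\'acs theorem. This leads to the following problem.

\begin{problem}[Luk\'acs problem on $\KK$]\label{p:main}
Find the smallest $i_*$ such that every polynomial which is positive, or non-negative, on $\KK$ has a decomposition \eqref{e:sos}.
\end{problem}

The degrees of the $q_{ij}$ are left free, because in dimension two they cannot be bounded in terms of $\deg p$ \cite{Sch05}. See \cite{BGH} for recent degree bounds which involve $\min p$.

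A decomposition \eqref{e:sos} with some $i_*$ exists by the theorem of Schm\"udgen \cite{Schm} if $p>0$, and by the theorem of Scheiderer \cite{Sch06} if $p\geq0$. These theorems do not bound the number of squares. Bounds are classical when denominators are allowed: four squares are sufficient and necessary in $\RR(x,y)$ \cite{Pfister,CEP}, and twelve are sufficient for regular functions on a nonsingular rational surface \cite{Kow}. Without denominators the situation can be very different. The number of squares is unbounded in $\RR[x,y]$ \cite{CDLR} and on many affine surfaces \cite{BK}. Over $\CC$, a count of parameters like the one above shows that a general ternary form of even degree is a sum of four squares \cite{FOS}, but it gives no real solution.

Our main results are the following.

\begin{theorem}[Luk\'acs theorem in two variables]\label{t:main}
Let $\KK$ be the triangle or the square, and let $p\in\RR[x,y]$ be positive on $\KK$. There exist $q_1,\dots,q_4\in\RR[x,y]$ such that
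\begin{equation}\label{e:luk}
p=g_1q_1^2+g_2q_2^2+g_3q_3^2+g_4q_4^2 .
\end{equation}
\end{theorem}

\begin{theorem}[Polynomials with zeros]\label{t:zeros}
Let $\KK$ be the triangle or the square.
\begin{enumerate}
\item Every polynomial which is non-negative on $\KK$ has a decomposition \eqref{e:sos} with $i_*=2$.
\item The non-negative polynomial $p_0=(3x-1)^2+(3x-1)(3y-1)+(3y-1)^2$ has no decomposition \eqref{e:luk}, whatever the degrees of the $q_j$.
\end{enumerate}
\end{theorem}

\begin{corollary}[Solution to Problem \ref{p:main}]\label{c:main}
The optimal value is $i_*=1$ for positive polynomials and $i_*=2$ for non-negative polynomials. Moreover:
\begin{enumerate}
\item On the triangle, the same holds for the weights $\mu_1,\mu_2,\mu_3,\mu_1\mu_2\mu_3$ used in \cite{DH} for odd $n$.
\item Every positive trigonometric polynomial in $(\theta_1,\theta_2)$ which is even in each variable equals $|H(e^{i\theta_1},e^{i\theta_2})|^2+|H(e^{i\theta_1},e^{-i\theta_2})|^2$ for a single real polynomial $H$.
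\end{enumerate}
\end{corollary}

The difficulty is that \eqref{e:luk} is rigid. In each degree it has finitely many complex solutions (Lemma \ref{l:finite}). So there is no continuous group of symmetries with which to clear denominators, and the example $p_0$ shows that clearing them is sometimes impossible. We first solve \eqref{e:luk} for $\pi p$, where $\pi$ is a polynomial in one variable. The positivity of $p$ allows us to do so for an \emph{open set} of multipliers $\pi$, which provides one parameter per root of $\pi$. Each parameter is then spent to remove one root.

Several tools are borrowed. The first solution comes from Witt's theorem on quadratic forms over real curves \cite{Witt}. The deformation argument of Section \ref{s:family} is the standard one for free rational curves \cite[II.3]{Kollar}. The use of a strong contraction to force an intersection, in Section \ref{s:removal}, is in the spirit of the inclination lemma \cite{Palis}. The gluing in Section \ref{s:zeros} follows \cite{KMS,Marshall}, and the use of a $2$-adic valuation on $\RR$ goes back to Monsky \cite{Monsky}.

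The paper is organized as follows. Section \ref{s:quat} rewrites \eqref{e:luk} as a norm equation for quaternions. Section \ref{s:family} constructs the open set of multipliers, and Section \ref{s:removal} removes their roots. Section \ref{s:zeros} treats polynomials with zeros. A lemma about the vertex of the triangle, needed only in Section \ref{s:zeros}, is proved in Appendix \ref{s:vertex}.

\section{A quaternion formulation}\label{s:quat}

\subsection{The algebra $\cH$}

Let $A=\RR[x,y]$. For the triangle, take anticommuting symbols $\be_1,\be_2,\be_3$ with $\be_i^2=\mu_i$, and let $\cH$ be the $A$-algebra with basis $\be_2\be_3,\be_3\be_1,\be_1\be_2,1$. Set
\[
t=\mu_1+\mu_2,\qquad s=\mu_1/t,\qquad J=(\be_1+\be_2)\be_3,\qquad \sigma=\be_2\be_1/t .
\]
Then
\begin{equation}\label{e:rel}
J^2=-t(1-t),\qquad \sigma^2=-s(1-s),\qquad J\sigma=-\sigma J .
\end{equation}
For the square, set $s=x$, $t=y$, and let $\cH$ be the $A$-algebra with basis $\sigma,J,J\sigma,1$ and relations \eqref{e:rel}. In both cases the interior of $\KK$ is $\{0<s,t<1\}$.

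Conjugation $q\mapsto\bar q$ changes the sign of the first three basis vectors. If $q$ has coordinates $q_1,\dots,q_4$, its norm is $N(q)=q\bar q=\sum_jg_jq_j^2$. So \eqref{e:luk} says that $p$ is a norm. A product of norms is a norm.

\begin{lemma}\label{l:finite}
Over any field of coefficients, $\sum_jg_jq_j^2=0$ implies that all $q_j$ vanish. Consequently $N$ has finite fibers on each finite-dimensional subspace of $\cH$.
\end{lemma}

\begin{proof}
The lexicographically smallest monomials of the four weights are $1,x,y,xy$. So the smallest monomials of the nonzero terms $g_jq_j^2$ have different exponents modulo $2$, and they cannot cancel. An infinite complex fiber would be unbounded, and a limit of $q/\|q\|$ along it would be a nonzero complex solution of $N=0$.
\end{proof}

For the triangle one has $A=\RR[st,t]$ and $J(s+\sigma)=\be_1\be_3$. Hence $1$, $J$, $t(s+\sigma)$, $J(s+\sigma)$ is another basis of $\cH$. Thus the algebra of the triangle is a subring of the algebra of the square, and they coincide once $t$ is inverted.

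Let $J'=J(2s-1+2\sigma)=(\be_1-\be_2)\be_3$. The substitution $\be_2\mapsto-\be_2$ defines an automorphism $\iota$ which fixes $s$ and $t$, changes the sign of $\sigma$, and exchanges $J$ and $J'$. It preserves both algebras and the norm. It also exchanges the two elements of norm one
\[
w=2t-1+2J,\qquad \omega=2t-1+2J' .
\]
The commutative subring $\Lambda=\RR[t]+\RR[t]J$ is the ring of Laurent polynomials $\RR[w,w^{-1}]$, with
\[
t=\frac{(1+w)^2}{4w},\qquad J=\frac{w-w^{-1}}4,\qquad \bar d(w)=d(w^{-1})\quad(d\in\Lambda).
\]
We also regard $w$ as a complex variable. The circle $|w|=1$ corresponds to $t\in[0,1]$, and $w=0,\infty$ correspond to $t=\infty$. By the Luk\'acs theorem, a polynomial in $t$ which is non-negative on $[0,1]$ is the norm of an element of $\Lambda$.

\subsection{Restriction to the lines $t=t_0$}

Write $q=\alpha+\beta(s+\sigma)$ with $\alpha,\beta\in\Lambda[s]$, and identify $q$ with the pair $\gamma=(\alpha,\beta)$. Then $N(q)=\cL(\gamma,\bar\gamma)$, where $\cL$ is the symmetric bilinear form
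\[
\cL(\gamma,\tilde\gamma)=(\alpha+s\beta)(\tilde\alpha+s\tilde\beta)+s(1-s)\beta\tilde\beta
=\alpha\tilde\alpha+s(\alpha\tilde\beta+\beta\tilde\alpha+\beta\tilde\beta).
\]
For a fixed value $s\neq0,1$ this form is nondegenerate.

Put $\varepsilon_{2i}=(s^i,0)$ and $\varepsilon_{2i+1}=(0,s^i)$. Let $\kappa=1$ for the triangle and $\kappa=0$ for the square. Since $\RR[t]t+\RR[t]J=(1+w)\Lambda$, the elements
\begin{equation}\label{e:basis}
(1+w)^{\kappa j}\varepsilon_j,\qquad j\geq0,
\end{equation}
form a basis of $\cH$ as a left $\Lambda$-module. We call $q$ \emph{primitive} if its coordinates in this basis have no common factor.

\begin{lemma}\label{l:prim}
If $q$ is primitive, then $N(q)$ is not divisible by $t-t_0$ for any $t_0\in(0,1]$. On the square this also holds for $t_0=0$.
\end{lemma}

\begin{proof}
Let $w_0$ correspond to $t_0$. Since $|w_0|=1$, one has $N(q)=|\alpha+s\beta|^2+s(1-s)|\beta|^2$ at $w_0$ for $0<s<1$. If this vanishes, all coordinates of $q$ vanish at $w_0$.
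\end{proof}

Let $V_k$ be the complex span of $\varepsilon_0,\dots,\varepsilon_k$, with $V_k=0$ for $k<0$. Thus $\gamma\in V_k$ means $\deg\alpha\leq\lfloor k/2\rfloor$ and $\deg\beta\leq\lfloor(k-1)/2\rfloor$. Let $P_k$ be the space of complex polynomials in $s$ of degree at most $k$. For $\gamma,\tilde\gamma\in V_k$ one has $\cL(\gamma,\tilde\gamma)\in P_k$ and $\det(\gamma,\tilde\gamma)\in P_{k-1}$.

\begin{definition}
An element $\gamma\in V_k$ is \emph{regular} if $\cL(\gamma,\cdot):V_k\to P_k$ is bijective. It is \emph{reduced} if it is not of the form $\ell\gamma_1$ with $\ell\in P_1$ and $\gamma_1\in V_{k-2}$.
\end{definition}

Both conditions are open. The two entries of a reduced element are coprime.

\begin{lemma}\label{l:FR}
Every real $\phi\in P_k$ which is positive on $[0,1]$ equals $\cL(\gamma,\gamma)$ for a real regular $\gamma\in V_k$. In particular the non-regular elements form a proper algebraic cone.
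\end{lemma}

\begin{proof}
Put $s=(2+z+z^{-1})/4$ and $H_\gamma=z^{\lfloor k/2\rfloor}(\alpha+\beta(1+z)/2)$. For real $\gamma\in V_k$ this is a real polynomial of degree at most $k$, and $|H_\gamma|^2=\cL(\gamma,\gamma)$ on $|z|=1$. So $\gamma\mapsto H_\gamma$ is injective, hence bijective. By the Fej\'er--Riesz theorem, $\phi=|H_\gamma|^2$ where $H_\gamma$ has no zero in $|z|\leq1$. If $\cL(\gamma,\eta)=0$ with $\eta$ real, then $H_\eta/H_\gamma$ has zero real part on the circle. It is therefore an imaginary constant. It is real at $0$, so $\eta=0$.
\end{proof}

Take $w_0\in\CC\setminus\{0,\pm1\}$, corresponding to $t_0$. Denote by $(\alpha,\beta)$ and $(\tilde\alpha,\tilde\beta)$ the values of $q$ at $w_0$ and at $1/w_0$, and set
\[
[q]_{w_0}=\begin{pmatrix}\alpha+s\beta&\beta\\-s(1-s)\tilde\beta&\tilde\alpha+s\tilde\beta\end{pmatrix}.
\]
Since $\sigma d=\bar d\sigma$ for $d\in\Lambda$, this is a ring homomorphism. Its determinant is $N(q)|_{t=t_0}$, and $[q]_{w_0}=0$ if and only if $q_1,\dots,q_4$ vanish on the line $t=t_0$. The element $J'$ is the pair $(-J,2J)$, and one finds
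\begin{equation}\label{e:eigen}
[d]_{w_0}=\begin{pmatrix}d(w_0)&0\\0&d(1/w_0)\end{pmatrix},\qquad
[\omega]_{w_0}\begin{pmatrix}1\\-s\end{pmatrix}=w_0^{-1}\begin{pmatrix}1\\-s\end{pmatrix}.
\end{equation}

\begin{lemma}\label{l:rows}
Assume that $N(q)$ vanishes on the line $t=t_0$, and that the values of $q$ at $w_0$ and $1/w_0$ are reduced elements of $V_k$. Then at exactly one of the points $w_0^{\pm1}$ the second row of $[q]$ is $-\rho s$ times the first row, for some $\rho\in\CC\setminus\{0\}$.
\end{lemma}

\begin{proof}
The first row of $[q]_{w_0}$ has coprime entries and the determinant is zero. So the second row is $r$ times the first, with $r\in\CC[s]$. Define $\tilde r$ in the same way at $1/w_0$. Comparing the two matrices gives $r\tilde r=-s(1-s)$. If $r$ were constant, then
\[
\tilde\alpha=r\,\frac{\alpha+\beta}{1-s},\qquad \tilde\beta=-r\,\frac{\alpha+s\beta}{s(1-s)}
\]
would give $(\tilde\alpha,\tilde\beta)\in V_{k-2}$, which is excluded. Likewise $\tilde r$ is not constant. So one of $r,\tilde r$ is a constant multiple of $s$, and the other is a constant multiple of $1-s$.
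\end{proof}

\subsection{Admissible pairs}

Fix a nonzero $f\in A$.

\begin{definition}
A pair $(d,h)$ of nonzero elements of $\Lambda$ is \emph{admissible} if $N(d)$ and $N(h)$ are coprime and there exist $q,q'\in\cH$ such that
\begin{equation}\label{e:adm}
N(q)=N(d)f,\qquad h(w)\,q=d(\omega)\,q' .
\end{equation}
A \emph{free family of order $c$} is a non-empty open set $\Omega$ of real monic polynomials in $w$ of degree $c$, together with a real analytic map $d\mapsto h_d$ from $\Omega$ to the polynomials of some bounded degree, such that every $(d,h_d)$ is admissible.
\end{definition}

If there is a free family of order $0$, then $d=1$ and $f$ is a norm. The next lemma gives the only operations used to change the multiplier $N(d)$.

\begin{lemma}\label{l:moves}
Let $(d,h)$ be admissible and let $n\in\mathbb Z$.
\begin{enumerate}
\item The pairs $(h,d)$ and $(w^nd,h)$ are admissible.
\item Assume that $d$ and $\bar d$ are coprime in $\Lambda$. Let $h_1\in\Lambda\setminus\{0\}$ be such that $\bar h_1$ is invertible modulo $d$ and $h_1/\bar h_1\equiv w^{2n}h/\bar h\pmod d$. Then $(d,h_1)$ is admissible.
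\end{enumerate}
\end{lemma}

\begin{proof}
Taking norms in \eqref{e:adm} gives $N(q')=N(h)f$. Applying $\iota$ gives $d(w)\iota(q')=h(\omega)\iota(q)$, so $(h,d)$ is admissible. For $(w^nd,h)$, replace $q'$ by $\omega^{-n}q'$.

In item 2, both $h_1$ and $\bar h_1$ are invertible modulo $d$, so $N(h_1)$ is coprime to $N(d)$. The class of $h_1/(w^nh)$ equals its conjugate modulo $d$, hence modulo $\bar d$, hence modulo $N(d)$. Therefore $h_1=\phi\, w^nh+N(d)\eta$ with $\phi\in\RR[t]$ and $\eta\in\Lambda$. Since $N(d)=d(\omega)d(\omega^{-1})$,
\[
h_1\,(w^{-n}q)=d(\omega)\big(\phi\, q'+d(\omega^{-1})\,\eta\, w^{-n}q\big).\qedhere
\]
\end{proof}

\section{Construction of a free family (Proof of Theorem \ref{t:main}, first part)}\label{s:family}

In this section $f\in A$ is irreducible and positive on $\KK$. As a polynomial in $(s,t)$ it has degree $k\geq1$ in $s$ and degree $\nu$ in $t$.

\begin{proposition}\label{p:family}
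There exists a free family for $f$.
\end{proposition}

Let $W$ be the $\Lambda$-module spanned by the elements \eqref{e:basis} with $j\leq k$. Let $T\subset A$ be the $\RR[t]$-module spanned by the $(t^\kappa s)^j$ with $j\leq k$. Then $N(W)\subset T$ and $f\in T$. Let $W_n\subset W$ consist of the pairs $\gamma$ which are polynomials in $w$ of degree at most $n$. Let $T_n\subset T$ consist of the polynomials in $(s,t)$ of degree at most $n$ in $t$. For $n\geq\nu$ we have
\begin{equation}\label{e:count}
\dim W_n=\dim T_n=\sum_{j=0}^k(n+1-\kappa j).
\end{equation}
This is the form in which the count of \cite{DH} is used.

The spaces $W_n$ and $T_n$ are the global sections of vector bundles $\mathcal W_n$ and $\mathcal T_n$ on the projective $t$-line, of ranks $2k+2$ and $k+1$. Over the affine line these bundles are the modules $W$ and $T$. At infinity, a section $\gamma$ of $\mathcal W_n$ has no pole at $w=0$ and a pole of order at most $n$ at $w=\infty$, while a section of $\mathcal T_n$ has a pole of order at most $n$. The norm maps $\mathcal W_n$ to $\mathcal T_n$. In each complex fiber over $t\neq0,1$, including $t=\infty$, it is the map $\cL:V_k\times V_k\to P_k$. The section $f$ of $\mathcal T_\nu$ vanishes in no fiber, because $f$ is irreducible and $k\geq1$.

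\subsection{Local solutions}

Let $F=\RR(t)$ and $E=\RR(w)$. A \emph{place} $\tau$ of $F$ is a point of $\CC\cup\{\infty\}$ up to complex conjugation. We denote the completion by $F_\tau$ and its valuation ring by $O_\tau$. The strict positivity of $f$ is used in the following lemma.

\begin{lemma}\label{l:local}
For each place $\tau$ there is $q_\tau\in\mathcal W_0\otimes O_\tau$ such that $N(q_\tau)=f$ (or $t^{-\nu}f$ if $\tau=\infty$), and such that the differential of $N$ at $q_\tau$ is onto in the fiber over $\tau$.
\end{lemma}

\begin{proof}
By Hensel's lemma it is enough to work in the fiber, over the residue field. Let $\phi$ be the value of the right-hand side in this fiber.

If $\tau\notin[0,1]$, the two corresponding values of $w$ are distinct, and they are real when $\tau$ is real or infinite. The equation is $\cL(\gamma,\tilde\gamma)=\phi$ with independent unknowns. Take $\tilde\gamma$ real and regular, and solve for $\gamma$.

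If $\tau\in(0,1]$, or if $\tau=0$ on the square, take the pair $\gamma$ of Lemma \ref{l:FR}, independent of $w$.

There remains $\tau=0$ on the triangle. Write $\alpha=\alpha_0+\alpha_1J$ and $\beta=t\beta_0+\beta_1J$. Here the $\alpha_i$ and $\beta_i$ are real polynomials in $\mu_1$, of degrees at most $\lfloor k/2\rfloor$ and $\lfloor(k-1)/2\rfloor$ respectively. Modulo $t$ the equation is
\[
\alpha_0^2+\mu_1\beta_1^2+2\mu_1(\alpha_0\beta_0+\alpha_1\beta_1)=\phi(\mu_1),
\]
and $\phi(0)>0$ is the value of $f$ at a vertex. Choose $\alpha_0$ and $\beta_1$ coprime and of maximal degrees, with $\alpha_0(0)^2=\phi(0)$. The linear map $(\beta_0,\alpha_1)\mapsto\alpha_0\beta_0+\alpha_1\beta_1$ has a one-dimensional kernel, so it is onto the polynomials of degree less than $k$. This solves the equation. It also shows that the image of the differential contains the multiples of $\mu_1$, and varying $\alpha_0$ gives the constant term.
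\end{proof}

\subsection{A parametrization of the solutions with denominators}\label{s:param}

We use Witt's theorem \cite{Witt,ELP}: \emph{over a function field in one variable over $\RR$, a nondegenerate quadratic form of dimension at least $3$ which is indefinite for every ordering has a nontrivial zero.}

Let $L=F[s]/(f)$. Over $L$, the form $N$ is diagonal with coefficients $1$, $t(1-t)$, $s(1-s)$ and $t(1-t)s(1-s)$. Suppose it is definite for some ordering. Then $0<s,t<1$ in this ordering, and $\partial_sf\neq0$ in $L$. The Artin--Lang theorem \cite[Theorem 4.1.2]{BCR} gives an interior point of $\KK$ where $f=0$ and $\partial_sf\neq0$. This is impossible since $f\geq0$ on $\KK$.

So $N$ has a nontrivial zero over $L$, and the hermitian plane $(E\otimes_FL)^2$ with the form $\cL(\gamma,\bar\gamma)$ is hyperbolic. (If $E\otimes_FL$ is not a field, every nondegenerate hermitian plane is hyperbolic.) We fix a basis $\xi_1,\xi_2$ such that
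\begin{equation}\label{e:hyp}
N(\lambda_1\xi_1+\lambda_2\xi_2)=J(\lambda_1\bar\lambda_2-\bar\lambda_1\lambda_2).
\end{equation}
Identify $L^2$ with $F^{2k}$ by the basis $1,s,\dots,s^{k-1}$ of $L$. For $a=(a_1,a_2)\in L^2$ put $\xi_a=a_1\xi_1+a_2\xi_2$, and consider the system
\begin{equation}\label{e:system}
\det(\gamma,\xi_a)\equiv0\pmod f,\qquad \gamma\in E\varepsilon_0+\dots+E\varepsilon_k .
\end{equation}
It has $k$ linear equations and $k+1$ unknowns over $E$. Let $\Phi(a)$ be the solution given by the signed maximal minors. It is a homogeneous polynomial function of $a$.

If $a\neq0$, a solution $\gamma$ is a multiple of $\xi_a$ modulo $f$. By \eqref{e:hyp}, $f$ divides $N(\gamma)$, and comparing degrees in $s$ gives
\begin{equation}\label{e:multiple}
N(\gamma)\in F\cdot f .
\end{equation}

\begin{lemma}\label{l:cone}
For each place $\tau$ there is a non-empty open set $U_\tau\subset F_\tau^{2k}$, stable under $F_\tau^\times$, with the following property. For $a\in U_\tau$, $\Phi(a)$ is the product of an invertible element of $E\otimes_FF_\tau$ and an element of $\mathcal W_0\otimes O_\tau$ which agrees with $q_\tau$ in the fiber over $\tau$.
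\end{lemma}

\begin{proof}
The ring $L\otimes_FF_\tau$ is a product of fields. In each factor write $q_\tau=\lambda_1\xi_1+\lambda_2\xi_2$. By \eqref{e:hyp}, $\lambda_1$ and $\lambda_2$ are linearly dependent over this factor. So $q_\tau$ solves \eqref{e:system} for some $a\in F_\tau^{2k}$ which is nonzero in each factor.

We check that this system has rank $k$. Work over an algebraic closure of $F_\tau$, with either value of $w$. Let $\gamma,\tilde\gamma$ be the values of $q_\tau$ at $w$ and $1/w$, and let $\eta$ be any solution at $w$. The polynomials $\det(\eta,\gamma)$ and $\cL(\eta,\tilde\gamma)$ vanish at the $k$ roots of $f$. So the first one is zero, and $\eta=r\gamma$ for a rational function $r$ of $s$. The second one, $r\cL(\gamma,\tilde\gamma)$, is a constant multiple of $f$, so $r$ is constant.

Thus $\Phi(a)$ is an invertible multiple of $q_\tau$. The lemma follows from the continuity and the homogeneity of $\Phi$.
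\end{proof}

\subsection{The general fibers}

Choose a finite set of places $\Sigma$, containing $0$, $1$ and $\infty$, such that the following holds for $t_0\notin\Sigma$. The polynomial $f(\cdot,t_0)$ has $k$ simple roots $s_1,\dots,s_k$, all different from $0$ and $1$. The coefficients of $\xi_1,\xi_2$ have no pole over $t_0$, and $\xi_1,\xi_2$ specialize to a basis of $\CC^2$ at each point $(w_0^{\pm1},s_j)$.

Fix $t_0\notin\Sigma$. For $a\in\CC^{2k}$ let $\xi^j$ and $\tilde\xi^j$ be the values of $\xi_a$ at $(w_0,s_j)$ and $(1/w_0,s_j)$. They are orthogonal for $\cL$ at $s=s_j$, and they vanish together. The maps $a\mapsto(\xi^j)_j$ and $a\mapsto(\tilde\xi^j)_j$ are isomorphisms onto $(\CC^2)^k$. Call $\gamma\in V_k$ a \emph{solution} if $\det(\gamma(s_j),\xi^j)=0$ for all $j$. Define \emph{co-solutions} in the same way with $\tilde\xi^j$.

\begin{lemma}\label{l:generic}
For $a$ outside a constructible set of codimension at least $2$, the following holds.
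\begin{enumerate}
\item No $\xi^j$ vanishes. The solutions form a line $\CC\gamma$ and the co-solutions form a line $\CC\tilde\gamma$. At no $s_j$ do $\gamma$ and $\tilde\gamma$ both vanish.
\item $\cL(V_k,\tilde\gamma)+\cL(\gamma,V_k)+\CC f(\cdot,t_0)=P_k$.
\item If $\cL(\gamma,\tilde\gamma)=0$, then $\gamma$ and $\tilde\gamma$ are reduced.
\end{enumerate}
\end{lemma}

\begin{proof}
The condition $\xi^j=0$ has codimension $2$. We discard it and count parameters for the point $(\CC\xi^j)_j$ of $(\mathbb P^1)^k$. Suppose that a nonzero solution $\gamma\in V_l$ vanishes at exactly $m$ of the $s_j$. Dividing by these $m$ linear factors gives an element of $V_{l-2m}$, which determines the other $k-m$ lines. So the point depends on at most $(l-2m)+m=l-m$ parameters.

We may therefore discard the $a$ which have a nonzero solution or co-solution in $V_{k-2}$. The determinant of two solutions has $k$ roots, so it is zero, and they are polynomial multiples of the same pair. If they were independent, a nonzero combination would lie in $V_{k-2}$. So the solutions form a line, and likewise the co-solutions.

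Suppose $\gamma(s_j)=\tilde\gamma(s_j)=0$. Then $\cL(\gamma,\tilde\gamma)$ is a multiple of $f(\cdot,t_0)$ with a double root, so it is zero. Hence $\gamma/(s-s_j)$ is a non-regular element of $V_{k-2}$. If $m\geq2$, the count gives at most $k-2$ parameters. If $m=1$, Lemma \ref{l:FR} lowers the count by one, with the same result. We discard these $a$ too, which proves item 1.

Identify $P_k/\CC f(\cdot,t_0)$ with $\CC^k$ by evaluation at the $s_j$. By item 1, the map $\eta\mapsto(\det(\eta(s_j),\xi^j))_j$ sends $V_k$ onto $\CC^k$. Moreover $\cL(\eta,\tilde\gamma)(s_j)=c_j\det(\eta(s_j),\xi^j)$, where $c_j\neq0$ if $\tilde\gamma(s_j)\neq0$. So $\cL(V_k,\tilde\gamma)$ gives the coordinate vectors with $\tilde\gamma(s_j)\neq0$, and $\cL(\gamma,V_k)$ gives the others. This is item 2.

Finally assume $\cL(\gamma,\tilde\gamma)=0$ and $\gamma=\ell\gamma_1$ with $\gamma_1\in V_{k-2}$. Since $\gamma_1$ is not a solution, $\gamma_1(s_j)$ and $\xi^j$ are independent for some $j$. Then $\ell(s_j)=0$. Also $\tilde\gamma(s_j)$ is orthogonal to both of these vectors, so it vanishes. This contradicts item 1. The argument for $\tilde\gamma$ is the same.
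\end{proof}

\subsection{Proof of Proposition \ref{p:family}}

\emph{Step 1: a solution which is good in every fiber.}
By weak approximation in $F$, and after clearing denominators, there is $a_0\in\RR[t]^{2k}$ lying in $U_\tau$ for all $\tau\in\Sigma$. Let $\chi\in\RR[t]$ vanish exactly at the finite places of $\Sigma$. For $M$ large, the vectors
\[
a_\lambda=(1+\chi)^{2M}a_0+\chi^M\lambda,\qquad\lambda\in\RR^{2k},
\]
lie in all these $U_\tau$, because $\chi/(1+\chi)^2$ vanishes at every place of $\Sigma$. For $t_0\notin\Sigma$, the map $\lambda\mapsto a_\lambda(t_0)$ extends to an affine automorphism of $\CC^{2k}$. So the pairs $(t_0,\lambda)$ excluded by Lemma \ref{l:generic} form a constructible set of dimension at most $2k-1$. For real $\lambda$ outside a proper algebraic set, the conclusions of that lemma therefore hold at every $t_0\notin\Sigma$.

Let $q_\lambda\in W$ be a primitive $E$-multiple of $\Phi(a_\lambda)$, normalized to be a polynomial in $w$ which is nonzero at $w=0$. Outside another proper algebraic set, its degree $n$ in $w$ is constant and it can be chosen rational in $\lambda$. By \eqref{e:multiple} and Gauss's lemma, $N(q_\lambda)=\pi_\lambda f$ with $\pi_\lambda\in\RR[t]$. Fix $\lambda$ outside both sets, and write $q,\pi$ for $q_\lambda,\pi_\lambda$.

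Let $\tau\in\Sigma$. Since $f$ is nonzero in the fiber, $q_\tau$ vanishes at no point $w$ over $\tau$. The same holds for $q$, as a section of $\mathcal W_n$. (At infinity we identify $\mathcal W_n$ with $\mathcal W_0$ by dividing by $w^n$ near $w=\infty$.) By Lemma \ref{l:cone}, $q$ is then a unit multiple of $q_\tau$ in the fiber. So the differential $DN(q)$ is onto in this fiber, $\pi$ has no root in $\Sigma$, and $\pi$ has degree exactly $c:=n-\nu$. By Lemma \ref{l:prim}, $\pi>0$ on $[0,1]$.

\emph{Step 2: the multiplier moves freely.}
Consider the map of vector bundles
\[
\mathcal W_n\oplus\mathcal O(c)\to\mathcal T_n,\qquad(\dot q,\dot\pi)\mapsto DN(q)\dot q-\dot\pi f .
\]
It is onto in each fiber, by Step 1 and item 2 of Lemma \ref{l:generic}. So its kernel $\mathcal K$ is a vector bundle of rank $k+2$. The derivatives $(\partial_{\lambda_i}q_\lambda,\partial_{\lambda_i}\pi_\lambda)$ and $(q,2\pi)$ are sections of $\mathcal K$, and $(Jq,0)$ is a section of $\mathcal K(1)$.

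These sections span the fiber of $\mathcal K$ at any $t_0\notin\Sigma$. Indeed, $q$ and $Jq$ span the two directions which rescale $\gamma$ and $\tilde\gamma$. By item 1 of Lemma \ref{l:generic}, the lines $\CC\xi^j$ are holomorphic functions of $(\gamma,\tilde\gamma)$ which are invariant under these rescalings. As $\lambda\mapsto(\CC\xi^j)_j$ is a submersion to $(\mathbb P^1)^k$, the derivatives give $k$ further directions.

So there is a map $\mathcal O^{2k+1}\oplus\mathcal O(-1)\to\mathcal K$ whose cokernel has finite support. Since $H^1(\mathcal O)=H^1(\mathcal O(-1))=0$, we get $H^1(\mathcal K)=0$. Hence the bundle map above is onto on global sections. By the implicit function theorem and \eqref{e:count}, the real solutions of
\[
N(\tilde q)=\tilde\pi f,\qquad\tilde q\in W_n,\quad\deg\tilde\pi\leq c,
\]
form near $(q,\pi)$ an analytic manifold of dimension $c+1$. Its projection to $\tilde\pi\in\RR^{c+1}$ has finite fibers by Lemma \ref{l:finite}. By the constant rank theorem, this projection is a local diffeomorphism on a dense open set.

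We obtain an open set of multipliers $\tilde\pi$, with solutions $\tilde q$ which depend analytically on $\tilde\pi$, as close as we wish to $(q,\pi)$. We may assume that each $\tilde\pi$ is positive on $[0,1]$ and has $c$ simple roots $t_1,\dots,t_c$. By item 3 of Lemma \ref{l:generic} and openness, the values of $\tilde q$ over the $t_i$ are reduced.

\emph{Step 3: the admissible pairs.}
If $c=0$, then $f$ is a norm and $(1,1)$ is admissible. Otherwise, Lemma \ref{l:rows} gives a point $w_i$ over each $t_i$ and a number $\rho_i\neq0$. Locally they depend analytically on $\tilde\pi$, and the set of pairs $(w_i,\rho_i)$ is stable under complex conjugation. Put $d=\prod_i(w-w_i)$. Then $\tilde\pi$ is a positive multiple of $N(d)$. After a rescaling we have $N(\tilde q)=N(d)f$ for all $d$ in an open set of real monic polynomials.

Let $h_d$ be the real polynomial of degree less than $2c$ with $h_d(w_i)=\rho_i$ and $h_d(1/w_i)=1$. Then $N(h_d)$ and $N(d)$ are coprime. By \eqref{e:eigen}, the columns of $[h_d\tilde q]_{w_i}$ are multiples of $(1,-s)^t$, and $d(\omega^{-1})$ acts on this vector by $d(w_i)=0$. So $d(\omega^{-1})h_d\tilde q$ vanishes on each line $t=t_i$, and it equals $N(d)q'$ with $q'\in\cH$. This means that $h_d\tilde q=d(\omega)q'$.\qed

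\section{Removal of the multiplier (Proof of Theorem \ref{t:main}, second part)}\label{s:removal}

\begin{proposition}\label{p:descent}
If $f$ has a free family of order $c\geq1$, it has a free family of smaller order.
\end{proposition}

Since $w$ is a unit, a root of $d$ disappears when it reaches $w=0$. We shall move the roots there by a large number of very small steps.

For $d$ monic of degree $c$ put $d^*=w^cd(1/w)$. If $\phi$ is holomorphic near the roots of $d$, let $\rem_d\phi$ be the polynomial of degree less than $c$ which is congruent to $\phi$ modulo $d$. Let $\cS_r$ be the set of complex monic polynomials of degree $c$ whose roots all satisfy $|w|<r$. We denote by $|\cdot|$ a fixed norm on coefficients.

\subsection{A transformation close to the identity}

\begin{lemma}\label{l:S}
Let $r<1$ and $j\in\{0,1\}$. There is a holomorphic map $S_j(d,b)=(h,b')$, defined for $d\in\cS_r$ and for polynomials $b$ of degree less than $c$ with $|b|$ small, such that $h\in\cS_1$, $\deg b'<c$ and
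\begin{equation}\label{e:S}
h\equiv w^{2j}b\,h^*\pmod d,\qquad d\equiv w^{2j}b'd^*\pmod h .
\end{equation}
Uniformly in $d$,
\begin{equation}\label{e:Sexp}
h=d+\rem_d(w^{2j}d^*b)+O(|b|^2),\qquad b'=-b+O(|b|^2).
\end{equation}
The map $S_j$ preserves real polynomials. A common factor of $d$ and $b$ divides $h$ and $b'$.
\end{lemma}

\begin{proof}
For small $b$, the linear system $h=d+\rem_d(w^{2j}bh^*)$ has a unique solution, which satisfies \eqref{e:Sexp}. Let $\chi=O(|b|)$ be the quotient in the division of $w^{2j}bh^*$ by $d$. Then $h=w^{2j}bh^*+(1-\chi)d$. Set
\[
b'=-\rem_h\Big(\frac{b\,h^*}{(1-\chi)\,d^*}\Big).
\]
On the closed unit disc the denominator has no zero, and the fraction is $b\,(1+O(|b|))$. All the claims follow from these formulas.
\end{proof}

Call a real point $(d,b)$ an \emph{admissible state} if $(d,h)$ is an admissible pair, where $h$ is the first component of $S_0(d,b)$. For real $d,h\in\cS_1$, both $\bar d$ and $\bar h$ are invertible modulo $d$, and $h/\bar h=w^ch/h^*$. By item 2 of Lemma \ref{l:moves}, the state can therefore be tested with any real $h\in\cS_1$ such that $h\equiv w^{2j}bh^*\pmod d$. With \eqref{e:S} and item 1 of Lemma \ref{l:moves}, this shows that \emph{$S_0$ and $S_1$ map admissible states to admissible states.}

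Let $\Psi=S_0\circ S_1$. By \eqref{e:Sexp},
\begin{equation}\label{e:Psi}
\Psi(d,b)=\big(d+B_db+O(|b|^2),\ b+O(|b|^2)\big),\qquad B_db=\rem_d\big((w^2-1)d^*b\big).
\end{equation}
The linear map $B_d$ is invertible, because $(w^2-1)d^*$ is coprime to $d$. Its inverse is bounded on $\cS_r$.

\begin{lemma}\label{l:iterate}
Let $r<1$. There is $\eta>0$ such that, for $d\in\cS_r$, $|v|<\eta$ and all $m\geq1$, the iterate $\Psi^m(d,v/m)$ is defined. Its first component satisfies
\[
X_m(d,v)=d+B_dv+O(|v|^2),
\]
uniformly in $d$ and $m$. A common factor of $d$ and $v$ divides $X_m(d,v)$.
\end{lemma}

\begin{proof}
Use \eqref{e:Psi} on $\cS_{r'}$ with $r<r'<1$, and let $(d_i,b_i)$ be the iterates. If $\eta$ is small, induction on $i\leq m$ gives $|b_i|\leq2|v|/m$, $|b_i-v/m|\leq Ci|v|^2/m^2$ and $|d_i-d|\leq Ci|v|/m$, so that $d_i\in\cS_{r'}$. Hence $d_{i+1}-d_i=B_dv/m+O(|v|^2/m)$, and we sum over $i$. The last claim follows from Lemma \ref{l:S}.
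\end{proof}

\subsection{Moving the roots}

\begin{lemma}\label{l:inside}
If there is a free family of order $c$, there is one which meets $\cS_1$.
\end{lemma}

\begin{proof}
Shrink $\Omega$ so that the roots $w_i$ of $d$ are simple and nonzero, with $w_iw_l\neq1$ for all $i,l$. None of them is on the unit circle. Let $\hat d$ be obtained from $d$ by inverting the roots which are outside the unit disc. The map $d\mapsto\hat d$ is a local diffeomorphism.

Put $b_n=\rem_{\hat d}(w^{2n-c}h_d/\bar h_d)$, and let $H_n(d)$ be the first component of $S_0(\hat d,b_n)$. As $n\to\infty$ we have $b_n\to0$ and $H_n(d)\to\hat d$, locally in $C^1$. The functions $H_n/\bar H_n$ and $w^{2n}h_d/\bar h_d$ take the same nonzero values at the roots of $\hat d$. Both are changed into their inverses by $w\mapsto1/w$, so they also agree at the roots of $d$. By Lemma \ref{l:moves}, $(H_n(d),d)$ is admissible. For large $n$, a local inverse of $H_n$ is the required family.
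\end{proof}

Call a real $d$ \emph{generic} if its roots are simple and nonzero, and if two roots have the same modulus only when they are conjugate. We then write $d=d_1d_2$, where $d_1$ is the real irreducible factor whose roots have the largest modulus.

\begin{lemma}\label{l:drift}
Let $r<1$. There is $\delta>0$, depending only on $r$ and $c$, with the following property. Let $d^\circ=d_1^\circ d_2^\circ\in\cS_r$ be generic and belong to a free family. Let $d_1^\dagger\neq d_1^\circ$ be real, monic, of the same degree as $d_1^\circ$ and coprime to $d_2^\circ$. If $d^\dagger=d_1^\dagger d_2^\circ$ satisfies $|d^\dagger-d^\circ|<\delta$, then $d^\dagger$ belongs to a free family.
\end{lemma}

\begin{proof}
For $d$ near $d^\circ$ put $\rho_d=w^{-c}h_d/\bar h_d$ and $b_n=\rem_d(w^{2n}\rho_d)$. The function $\rho_d$ has no zero and no pole at the roots of $d$. For large $n$ the polynomial $b_n$ is small, and $(d,b_n)$ is an admissible state by Lemma \ref{l:moves}.

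Let $\zeta$ be a root of $d_1^\circ$ and set $m_n=\lceil|\zeta|^{-2n}\rceil$. Pass to a subsequence along which $m_n\zeta^{2n}$ tends to some $\theta$ with $|\theta|=1$ and, by Montel's theorem, $X_{m_n}$ tends to a holomorphic map $X$. This map has the properties stated in Lemma \ref{l:iterate}.

\emph{The required velocity.} Let $Y$ be the real vector space of multiples of $d_2^\circ$ of degree less than $c$. The map $v\mapsto X(d^\circ,v)-d^\circ$ sends a ball of $Y$ into $Y$. By the Cauchy estimates its differential is $B_{d^\circ}+O(|v|)$, and $B_{d^\circ}$ preserves $Y$. All constants depend only on $r$ and $c$. So the inverse function theorem gives a uniform $\delta$, and a nonzero $v^\dagger\in Y$ such that $X(d^\circ,v^\dagger)=d^\dagger$ and $\partial_vX(d^\circ,v^\dagger)$ is an automorphism of $Y$.

\emph{Reaching this velocity.} Let $d_2$ vary near $d_2^\circ$. Let $d_1$ be the real irreducible monic polynomial with root $\zeta e^{z/(2n)}$, where $z\in\RR$ if $\zeta$ is real and $z\in\CC$ otherwise. Take $d=d_1d_2$. The polynomial $m_nb_n$ is determined by its values $m_nw_i^{2n}\rho_d(w_i)$ at the roots $w_i$ of $d$. At the roots of $d_2$ these values and their derivatives tend to zero, because $|w_i|<|\zeta|$. Therefore, locally in $C^1$ with respect to $(z,d_2)$,
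\[
(d,\ m_nb_n)\longrightarrow\big(d_1^\circ d_2,\ v(z,d_2)\big).
\]
Here $v(z,d_2)$ is the real multiple of $d_2$, of degree less than $c$, whose value at $\zeta$ is $\theta e^z\rho_{d_1^\circ d_2}(\zeta)$.

The map $z\mapsto v(z,d_2^\circ)$ is a local diffeomorphism into $Y$. Its image is $Y\setminus\{0\}$ if $\zeta$ is not real, and a half-line if $\zeta$ is real. In the second case we may replace the state $(d,b_n)$ by $S_0(d,b_n)$. By \eqref{e:Sexp}, this only changes the sign of $v$ in the limit. So we can assume that $v(z^\dagger,d_2^\circ)=v^\dagger$ for some $z^\dagger$.

\emph{The new family.} Apply $\Psi^{m_n}$ to this state. The result is an admissible state, which depends analytically on $(z,d_2)$. Near $(z^\dagger,d_2^\circ)$, its first component $G_n(z,d_2)$ converges in $C^1$ to
\[
G(z,d_2)=X\big(d_1^\circ d_2,\ v(z,d_2)\big).
\]
The polynomial $G(z,d_2)$ is a multiple of $d_2$, and $G(z^\dagger,d_2^\circ)=d^\dagger$. At this point $\partial_zG$ is an isomorphism onto $Y$. Modulo $Y$, the derivative with respect to $d_2$ is the multiplication by $d_1^\dagger$ modulo $d_2^\circ$, which is invertible. So $G$ is a local diffeomorphism. For large $n$, $G_n$ is then an analytic diffeomorphism from an open set onto a neighborhood of $d^\dagger$. The corresponding admissible pairs form a free family on this neighborhood.
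\end{proof}

\begin{proof}[Proof of Proposition \ref{p:descent}]
By Lemma \ref{l:inside}, some generic $d=d_1d_2\in\cS_r$ with $r<1$ belongs to a free family. Take $\delta$ from Lemma \ref{l:drift}. Choose $\epsilon>0$ such that moving two roots by at most $2\epsilon$ changes any polynomial of $\cS_r$ by less than $\delta$.

Suppose the roots of $d_1$ have modulus greater than $2\epsilon$. Move them radially towards $0$ by a distance between $\epsilon$ and $2\epsilon$, avoiding the roots of $d_2$. By Lemma \ref{l:drift}, the new polynomial belongs to a free family. This family contains a generic element of $\cS_r$ for which the sum of the moduli of the roots has dropped by at least $\epsilon/2$. So this case can occur only finitely many times.

When the roots of $d_1$ have modulus at most $2\epsilon$, apply Lemma \ref{l:drift} with $d_1^\dagger=w^j$, where $j=\deg d_1$. Restrict the resulting family to the polynomials $w^j\tilde d_2$ with $\tilde d_2$ near $d_2$. By item 1 of Lemma \ref{l:moves}, this is a free family of order $c-j$.
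\end{proof}

\begin{proof}[Proof of Theorem \ref{t:main}]
Up to sign, each irreducible factor $f$ of $p$ is positive on $\KK$, and it is enough to show that $f$ is a norm. If $f\in\RR[t]$, this is the Luk\'acs theorem. Otherwise, Propositions \ref{p:family} and \ref{p:descent} give a free family of order $0$.
\end{proof}

\section{Polynomials with zeros (Proof of Theorem \ref{t:zeros})}\label{s:zeros}

\subsection{Two squares are enough (Theorem \ref{t:zeros} item 1)}

The linear equations of the edges are norms. Indeed $\mu_i=N((\be_1+\be_2+\be_3)\be_i)$ on the triangle. On the square, $s=N(s+\sigma)$ and $1-s=N(1-s-\sigma)$, while $t$ and $1-t$ are norms of elements of $\Lambda$.

\begin{lemma}\label{l:mult}
If $p\geq0$ on $\KK$, there is $\pi\in\RR[t]$, positive on $[0,1]$, such that $\pi p$ is a norm.
\end{lemma}

\begin{proof}
The claim is stable under products. It holds for squares, for non-negative polynomials in $t$ and for the equations of the edges. An irreducible factor $f$ of odd multiplicity in $p$ has constant sign on $\KK$. Otherwise it would change sign across an arc, and $p$ would do so at a general point of this arc. So we may assume that $p=f$ is irreducible, depends on $s$, and is not the equation of an edge.

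The argument of Section \ref{s:param} up to \eqref{e:multiple} uses only these properties and $f\geq0$. A nonzero solution of \eqref{e:system} gives $q\in\cH$ with $N(q)=\pi f$ and $\pi\in\RR[t]\setminus\{0\}$. On the triangle, repeated use of Lemma \ref{l:vertex} makes $\pi(0)\neq0$. Now divide $q$ on the left by the common factor of its coordinates in the basis \eqref{e:basis}. This replaces $\pi$ by one of its divisors, which has no zero on $[0,1]$ by Lemma \ref{l:prim}.
\end{proof}

Let $p\neq0$ be non-negative on $\KK$. We must show that it is a sum of two norms. This property is stable under multiplication by a norm. So we may assume that $p$ is squarefree and vanishes identically on no edge. Its interior zeros are singular points of a reduced curve, so $p$ has finitely many zeros in $\KK$.

Let $t_1,\dots,t_l$ be the values of $t$ at these zeros, and put $\pi_0=\prod_i(t-t_i)^{2M}$. By the \L ojasiewicz inequality \cite[Corollary 2.6.7]{BCR}, $p_1=p-\epsilon\pi_0$ is non-negative on $\KK$ for some $M$ and some $\epsilon>0$. Lemma \ref{l:mult} gives $\pi_1p_1=N(q)$ with $\pi_1>0$ on $[0,1]$.

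The polynomials $\pi_0$ and $\pi_1$ are coprime, so $u_0\pi_0+u_1\pi_1=1$ in $\RR[t]$. We may replace $(u_0,u_1)$ by $(u_0-\phi\pi_1,u_1+\phi\pi_0)$. If the polynomial $\phi$ is uniformly close to $(u_0-u_1)/(\pi_0+\pi_1)$ on $[0,1]$, both new polynomials are close to $1/(\pi_0+\pi_1)$. So we can take $u_0,u_1>0$ on $[0,1]$. Then
\[
p=u_1N(q)+\pi_0\,(\epsilon+u_0p_1).
\]
The polynomials $u_1$ and $\epsilon+u_0p_1$ are positive on $\KK$, and $\pi_0$ is a square. By Theorem \ref{t:main}, both terms are norms.\qed

\subsection{One square is not enough (Theorem \ref{t:zeros} item 2)}

Assume $p_0=\sum_jg_jq_j^2$. Extend the $2$-adic valuation of $\mathbb Q$ to a valuation of $\RR$, with valuation ring $O$. Let $\lambda$ be a coefficient of smallest valuation among those of the $q_j$. If $\lambda\notin O$, divide the identity by $\lambda^2$ and reduce modulo the maximal ideal of $O$. This gives a nontrivial zero of $\sum_jg_jq_j^2$ over the residue field, which contradicts Lemma \ref{l:finite}. So $q_j\in O[x,y]$.

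Put $a=3x-1$ and $b=3y-1$. Since $3$ is a unit of $O$, we have $O[x,y]=O[a,b]$. The point $a=b=0$ is interior to $\KK$ and $p_0$ vanishes there, so all the $q_j$ vanish there. The coefficient of $ab$ in $\sum_jg_jq_j^2$ is then the value of $2\sum_jg_j\,\partial_aq_j\,\partial_bq_j$ at this point, which lies in $2O$. But the coefficient of $ab$ in $p_0$ is $1$.\qed

\begin{remark}
The degree needed in \eqref{e:luk} for the quadratic polynomial $p_0+\epsilon$ tends to infinity as $\epsilon\to0$. Otherwise a subsequence of decompositions would converge to a decomposition of $p_0$.
\end{remark}

\begin{proof}[Proof of Corollary \ref{c:main}]
The first statement combines the two theorems. The element $\be_1+\be_2+\be_3$ has square $1$. Multiplication by it is a bijection from $\cH$ to the $A$-module with basis $\be_1,\be_2,\be_3,\be_1\be_2\be_3$. It preserves the product of an element with its reverse, and on this module the product is the diagonal form with weights $\mu_1,\mu_2,\mu_3,\mu_1\mu_2\mu_3$. This gives item 1.

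For item 2, write the trigonometric polynomial as $2p(x,y)$ with $x=(1+\cos\theta_1)/2$ and $y=(1+\cos\theta_2)/2$, and apply Theorem \ref{t:main} on the square. The function
\[
q_4+\tfrac i2\,q_1\sin\theta_1+\tfrac i2\,q_2\sin\theta_2+\tfrac14\,q_3\sin\theta_1\sin\theta_2
\]
has real Fourier coefficients. Its squared moduli at $(\theta_1,\theta_2)$ and $(\theta_1,-\theta_2)$ add up to $2p$. Multiplying it by a monomial gives $H$.
\end{proof}

\section{Concluding remarks}

The weights chosen in \cite{DH} play on the triangle the role of the Luk\'acs weights on the segment. For a positive polynomial and $n$ large, the $r_*$ interpolation equations have a real solution with a single Cholesky factor, that is, with $r_*$ unknowns. None of the four terms can be dropped: only $g_4$ is nonzero at the vertices, and only one other weight is nonzero on each edge. We leave the following questions open.

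\begin{itemize}
\item The proof gives no bound on the degree in \eqref{e:luk}. It would be useful to compare the optimal degree with the one needed when $i_*$ is unrestricted.
\item Our results are existence statements. We do not know how to choose an initial guess $\mathbf V$ so that the dual functional $G_{\mathbf V}$ of \cite{DH} finds a decomposition with $i_*=1$.
\item The equality between unknowns and equations holds on simplices and cubes of any dimension $d$, with $2^d$ weights. Our proof uses the multiplication of quaternions and does not cover $d\geq3$.
\end{itemize}

\appendix
\section{The vertex of the triangle}\label{s:vertex}

\begin{lemma}\label{l:vertex}
On the triangle, assume that $N(q)=t\,p$ with $q\in\cH$ and $p\in A$. Then $\pi p$ is a norm for some $\pi\in\RR[t]$ with $\pi(0)\neq0$.
\end{lemma}

\begin{proof}
Let $R$ be the localization of $\RR[t]$ at $t=0$. Let $\Gamma$ be the group of elements of $\cH\otimes R$ whose norm is a unit of $R$. It contains $1+\lambda J$ and $1+\lambda J'$ for $\lambda\in R$. All congruences below are modulo $t$, and we write $\mu=\mu_1$. One has $J^2\equiv J'^2\equiv0$ and $JJ'+J'J\equiv-4\mu$. Hence $JJ'J\equiv-4\mu J$ and $J'JJ'\equiv-4\mu J'$.

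Let $\mathfrak m$ be the real span of the $\Gamma$-conjugates of $J$ and $J'$. Conjugating by $1\pm J$ and by $1\pm J'$ shows that the reduction of $\mathfrak m$ is stable under $m\mapsto JmJ$ and $m\mapsto J'mJ'$. So this reduction contains $\RR[\mu]J$ and $\RR[\mu]J'$.

Given $m\in\mathfrak m$, a product of conjugates of elements $1+\lambda tJ$ and $1+\lambda tJ'$ gives $u=1+tm_1\in\Gamma$ with $m_1\equiv m$. Then
\[
JuJ^{-1}=1-\frac{Jm_1J}{1-t}
\]
belongs to $\Gamma$ and is congruent to $1-JmJ$. The same holds with $J'$. So the reduction of $\Gamma$ contains $1+\phi J$ and $1+\phi J'$ for every $\phi\in\RR[\mu]$.

The $\RR[\mu]$-algebra $\cH/t\cH$ has the basis $1,J,J',JJ'$. It is faithfully represented by
\[
J\mapsto\begin{pmatrix}0&1\\0&0\end{pmatrix},\qquad J'\mapsto\begin{pmatrix}0&0\\-4\mu&0\end{pmatrix}.
\]
Since $N(q)\equiv0$, the columns of the matrix of $q$ are multiples of one polynomial vector $(\phi_1,\phi_2)^t$. Suppose both entries are nonzero. If $\deg\phi_1\geq\deg\phi_2$, left multiplication by some $1+\phi J$ lowers $\deg\phi_1$. Otherwise, left multiplication by some $1+\phi J'$ lowers $\deg\phi_2$. So there is $u\in\Gamma$ such that one row of the matrix of $uq$ is zero.

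Then $Juq\equiv0$ or $J'uq\equiv0$. Dividing this element by $t$ gives an element of $\cH\otimes R$ of norm $(1-t)N(u)\,p$, and we clear its denominators.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BK} K.~B\l achut and T.~Kowalczyk, \emph{Sums of squares on hypersurfaces}, arXiv:2308.00095.

\bibitem{BGH} A.~T.~Blomenhofer, S.~Gribling, D.~Henrion, M.~Korda, P.~Kumar, V.~Magron, L.~Slot, L.~F.~Vargas and J.~Vera, \emph{Optimal degree bounds for sum-of-squares representations}, arXiv:2610.24638.

\bibitem{BCR} J.~Bochnak, M.~Coste and M.-F.~Roy, \emph{Real Algebraic Geometry}, Springer, 1998.

\bibitem{CEP} J.~W.~S.~Cassels, W.~J.~Ellison and A.~Pfister, \emph{On sums of squares and on elliptic curves over function fields}, J. Number Theory 3 (1971), 125--149.

\bibitem{CDLR} M.~D.~Choi, Z.~D.~Dai, T.~Y.~Lam and B.~Reznick, \emph{The Pythagoras number of some affine algebras and local algebras}, J. Reine Angew. Math. 336 (1982), 45--82.

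\bibitem{DH} B.~Despr\'es and M.~Herda, \emph{Computation of sum of squares polynomials from data points}, arXiv:1812.02444.

\bibitem{ELP} R.~Elman, T.~Y.~Lam and A.~Prestel, \emph{On some Hasse principles over formally real fields}, Math. Z. 134 (1973), 291--301.

\bibitem{FOS} R.~Fr\"oberg, G.~Ottaviani and B.~Shapiro, \emph{On the Waring problem for polynomial rings}, Proc. Natl. Acad. Sci. USA 109 (2012), 5600--5602.

\bibitem{Kollar} J.~Koll\'ar, \emph{Rational Curves on Algebraic Varieties}, Springer, 1996.

\bibitem{Kow} T.~Kowalczyk, \emph{Sums of squares of regular functions on rational surfaces}, arXiv:2407.20378.

\bibitem{KMS} S.~Kuhlmann, M.~Marshall and N.~Schwartz, \emph{Positivity, sums of squares and the multi-dimensional moment problem II}, Adv. Geom. 5 (2005), 583--606.

\bibitem{Marshall} M.~Marshall, \emph{Polynomials non-negative on a strip}, Proc. Amer. Math. Soc. 138 (2010), 1559--1567.

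\bibitem{Monsky} P.~Monsky, \emph{On dividing a square into triangles}, Amer. Math. Monthly 77 (1970), 161--164.

\bibitem{Palis} J.~Palis, \emph{On Morse--Smale dynamical systems}, Topology 8 (1969), 385--404.

\bibitem{Pfister} A.~Pfister, \emph{Zur Darstellung definiter Funktionen als Summe von Quadraten}, Invent. Math. 4 (1967), 229--237.

\bibitem{Sch05} C.~Scheiderer, \emph{Non-existence of degree bounds for weighted sums of squares representations}, J. Complexity 21 (2005), 823--844.

\bibitem{Sch06} C.~Scheiderer, \emph{Sums of squares on real algebraic surfaces}, Manuscripta Math. 119 (2006), 395--410.

\bibitem{Schm} K.~Schm\"udgen, \emph{The $K$-moment problem for compact semi-algebraic sets}, Math. Ann. 289 (1991), 203--206.

\bibitem{Szego} G.~Szeg\H o, \emph{Orthogonal Polynomials}, 4th ed., Amer. Math. Soc., 1975.

\bibitem{Witt} E.~Witt, \emph{Theorie der quadratischen Formen in beliebigen K\"orpern}, J. Reine Angew. Math. 176 (1937), 31--44.

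\end{thebibliography}
\end{document}
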